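\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\title{A converse to Floyd's lemma on maximum VC classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\maketitle

\begin{abstract}
A set system is maximum if it attains the bound in Sauer's lemma. By results of Floyd and Johnson, the sets of positivity of a linearly parameterized family of analytic functions (a Dudley class) form a maximum system on points in general position. Johnson left open whether there are essentially different examples beyond the stable ones. Finite maximum classes can be very far from linear, so a converse has to use the geometry of the underlying space.

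In this paper we prove such a converse. Suppose that a measurable set system on a locally compact Polish space is maximum of VC dimension $n\geq 3$ on generic finite sets, and that generic triples of adjacent pencils in it cross locally like the coordinate planes of $\R^3$. Then it coincides, on generic finite sets, with a single Dudley class of dimension $n$. Neither a parameterization nor any differentiability is assumed. With two pencils in place of three, the statement fails for every $n$.
\end{abstract}

\section{Introduction}

Among the set systems of a given VC dimension, the maximum ones realize as many labelings as possible. They have sample compression schemes whose size is their dimension \cite{FW}, and they supply lower bounds in property testing \cite{BFH}. Their main geometric source is a lemma of Floyd \cite{Fl}, which gives conditions under which a Dudley class is maximum. Johnson \cite{J13} showed that these conditions hold in general position for analytic functions, and for a wider class of continuous functions on Baire spaces. In \cite[Section 6]{J11}, having classified the maximum families that are stable in the sense of model theory, he leaves open whether such sets of positivity are the only other possibilities.

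Section 2 recalls the facts we need about maximum classes and defines a nondegeneracy condition, transversality. Section 3 contains the results and their proofs.

Our main result (Theorem \ref{T:main}) says that Floyd's construction is the only one once a class varies in three independent directions. We start from a set system which attains Sauer's bound on generic finite sets and is $3$-transversal. From the labelings alone we construct continuous functions $f_0,\ldots,f_n$, on a dense open subset of the whole space, whose Dudley class has exactly the same labelings. In particular the system is forced to have $n$ real parameters, which enter linearly. Transversality holds for the classes of \cite{J13} that depend on at least three variables, and the number three cannot be lowered.

The earlier representation theorems for maximum classes are not linear. G\"artner and Welzl \cite{GW} characterized those which come from arrangements of pseudo-hyperplanes, and Rubinstein and Rubinstein \cite{RR} represented finite maximum classes by piecewise linear hyperplanes. Alon, Moran and Yehudayoff \cite{AMY} showed that linear representations fail badly in general: a maximum class of dimension $2$ on $N$ points can have sign rank $\Omega(\sqrt N/\log N)$.

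The contrast between two and three dimensions is familiar from Desargues' theorem, from embedding theorems for incidence geometries \cite{Ka}, and from Debreu's theorem on additive utility \cite{De}. Like Debreu, we exploit it through the web geometry of Blaschke and Bol \cite{BB}. Those theorems start from exact axioms of incidence or independence. Here we are given a count of labelings on sets in general position, where no incidences occur.

\section{Basic definitions}

We identify a subset of $X$ with a function $X\to\{+,-\}$. If $\CC$ is a set system on $X$ and $Y\subseteq X$, then $\CC|_Y$ is the set of restrictions to $Y$, and $Y$ is \textit{shattered} if all sign patterns occur. If $Y$ is finite and no $n+1$ of its points are shattered, Sauer's lemma gives
\[
|\CC|_Y|\leq\sum_{i=0}^n\binom{|Y|}{i}.
\]
When in addition equality holds, $\CC$ is \textit{maximum of dimension $n$ on $Y$}.

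For $f:X\to\R$ put $pos(f)=\{x:f(x)>0\}$. The \textit{Dudley class} \cite{WD,BL} of a map $\phi=(f_0,\ldots,f_n):X\to\R^{n+1}$ is
\[
\DD(\phi)=\{pos(f_0-a_1f_1-\cdots-a_nf_n):a_1,\ldots,a_n\in\R\}.
\]
We use Floyd's lemma \cite[Theorem 8.2]{Fl} in the following form.

\begin{lemma}\label{L:floyd}
Let $Y$ be finite, with $|Y|>n$. Suppose that any $n+1$ of the vectors $\phi(y)$, $y\in Y$, are linearly independent, and so are any $n$ of the vectors $(f_1(y),\ldots,f_n(y))$. Then $\DD(\phi)$ is maximum of dimension $n$ on $Y$.
\end{lemma}

Following \cite{J13}, call $\phi$ \textit{admissible} if it is continuous and no nontrivial linear combination of the $f_i$ vanishes on a nonempty open set. Johnson showed that, on spaces with Baire powers, the hypotheses of Lemma \ref{L:floyd} then hold for a dense open set of tuples.

The next lemma is due to Welzl; see \cite{FW,GW}.

\begin{lemma}\label{L:cube}
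Let $\CC$ be maximum of dimension $n$ on a finite set $Y$. Then it is maximum of dimension $n$ on every subset of $Y$. For each $B\subseteq Y$ of size $n$ there is a unique $c_B:Y\setminus B\to\{+,-\}$ all of whose $2^n$ extensions lie in $\CC|_Y$.
\end{lemma}

On a set $E$ of size $n+1$ exactly one pattern is missing, namely $y\mapsto-c_{E\setminus\{y\}}(y)$. Thus $c_B(y)$ depends only on $B$ and $y$. Also the functions $c_B$ determine $\CC|_Y$, since by Sauer's lemma $\CC|_Y$ consists of all labelings that avoid the missing patterns. One should picture $c_B$ as the concept whose boundary passes through $B$. In a Dudley class it is the sign of the function $f_0-\sum a_if_i$ that vanishes on $B$.

From now on $X$ is a locally compact Polish space without isolated points. A property holds for \textit{generic} $(x_1,\ldots,x_N)$ if it holds on a comeager subset of $X^N$. We call $\CC$ \textit{measurable} if, for each sign pattern, the tuples on which it occurs form a set with the Baire property. This is true of every family $\{pos(f(\cdot,a)):a\in A\}$ with $A$ Polish and $f$ Borel. We call $\CC$ \textit{generically maximum of dimension $n$} if, for every $N$, it is maximum of dimension $n$ on generic sets of size $N$.

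For a measurable, generically maximum $\CC$, the function $(B,y)\mapsto c_B(y)$ agrees generically with a locally constant function on a dense open subset of $X^{n+1}$. We always use this version. If $D$ is continuous on an open set of tuples, we write $c\approx D$ when $c=\sgn D$ on a dense subset. Equality then holds at every tuple of the open set at which $c$ is defined and $D\neq0$.

We use the Kuratowski--Ulam theorem \cite[8.41]{Ke} to choose generic points jointly or one at a time, in any order. This is legitimate because the statements concerned are built from Borel conditions by countable unions and intersections, the quantifier ``for generic'', and existential quantifiers over real numbers and continuous functions on open sets. They therefore define analytic sets, which have the Baire property \cite[21.6, 29.22]{Ke}. We also use the following principle, which holds because $S\setminus\operatorname{int}\overline S$ is nowhere dense for every set $S$.
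\begin{itemize}
\item[(P)] If $\bigcup_{j\in\mathbb N}S_j$ is comeager, then a generic point lies in $S_j\cap\operatorname{int}\overline{S_j}$ for some $j$.
\end{itemize}

The letters $B,F,G,K$ will denote sets of sizes $n,n-1,n-2,n-3$, and $Fy$ abbreviates $F\cup\{y\}$. The functions $c_{Fy}$, as $y$ varies, form the \textit{pencil} through $F$. A \textit{level function} for $F$ at $x$ is a continuous open map $t_F$ from a neighborhood $U$ of $x$ to $\R$ such that
\[
c_{Fy}(z)\approx t_F(z)-t_F(y)\qquad(y,z\in U).
\]
Two level functions order the points near $x$ in the same way, so they differ there by an increasing homeomorphism.

For $k\leq n$ we say that $\CC$ is \textit{$k$-transversal} if, for generic $B=\{e_1,\ldots,e_n\}$ and $x$, the sets $F_i=B\setminus\{e_i\}$ have level functions at $x$ and
\[
(t_{F_1},\ldots,t_{F_k})\quad\text{is an open map from a neighborhood of $x$ to }\R^k.
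\]
For smooth level functions it suffices that $k$ gradients be independent, so the condition imposes no identity on them.
\medskip

\noindent{\bf Example:} Let $f_0,\ldots,f_n$ be linearly independent analytic functions on a connected open subset of a Euclidean space. Let $T_x$ be the span of $\phi(x)$ and its first partial derivatives, and suppose that $\dim T_x\geq4$ at one point, hence generically. We check that $\DD(\phi)$ is $3$-transversal. For generic $B$ and $x$, let $\ell_0,\ldots,\ell_n$ be the basis dual to $\phi(x),\phi(e_1),\ldots,\phi(e_n)$. Near $x$ the pencil through $F_i$ consists of the superlevel sets of $t_i=\pm\ell_i(\phi)/\ell_0(\phi)$. The map $(t_1,t_2,t_3)$ is a submersion at $x$ when $T_x$ and $\phi(e_4),\ldots,\phi(e_n)$ span $\R^{n+1}$. This is true generically, since $\phi$ maps no nonempty open set into a proper subspace. The example includes balls in $\R^d$ and sets of positivity of polynomials in $d$ variables (of bounded degree, with one coefficient normalized), for all $d\geq3$. \qed

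\section{Results}

In this section we show that a measurable, generically maximum, $3$-transversal system is a Dudley class (Theorem \ref{T:main}).

Near a generic point, the pencils that share $n-2$ base points define families of curves in a plane. The third dimension forces these families to satisfy a closure condition, and therefore to be pencils of straight lines in suitable coordinates. The center of each pencil tells us where its remaining base point, which may be far away in $X$, belongs in that plane. This gives maps from $X$ to the projective plane (Lemma \ref{L:centers}). We then show that they are the projections of a single map to $\PP^n$, and finally we recover the signs and the distinguished function $f_0$.

\subsection{}

A \textit{web} at a point of the plane is a finite family of germs of continuous real functions, any two of which are the coordinates of a local homeomorphism. Each member may be reparameterized by a local homeomorphism of $\R$. The web is \textit{analytic} if its members are analytic with pairwise independent differentials. It is \textit{hexagonal} if any three members can be reparameterized so that $t_1+t_2+t_3=0$. These \textit{additive parameters} of a triple are unique up to affine changes, by Cauchy's functional equation.

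A web of three pencils of lines is hexagonal, with analytic additive parameters. If the centers are not collinear, an additive parameter for the first pencil is
\begin{equation}\label{E:log}
\log\left|\frac{\tau-\tau_2}{\tau-\tau_3}\right|,
\end{equation}
where $\tau$ is a projective coordinate on that pencil and $\tau_2,\tau_3$ are its values at the other two centers. To see this, take the centers as coordinate points.

We quote three theorems. For the first two see \cite{BB}, and also \cite{PP} for the analytic case.
\begin{itemize}
\item[(W1)] (Thomsen, Blaschke, Reidemeister.) Let $u,v,P(u,v)$ be a web. For pairs $\bar u=(u_1,u_2)$ and $\bar v=(v_1,v_2)$ write $\bar u\sim\bar v$ if $P(u_1,v_1)=P(u_2,v_2)$. Suppose that, near the base point, $\bar u\sim\bar v$, $\bar u\sim\bar v'$ and $\bar u'\sim\bar v$ together imply $\bar u'\sim\bar v'$. Then the web is hexagonal. If it is analytic, so are its additive parameters.
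\item[(W2)] (Bol.) An analytic hexagonal web with at least six members is carried to a web of pencils of lines by a local analytic diffeomorphism.
\item[(W3)] (Goldbring \cite{Go}.) A locally Euclidean local group is locally isomorphic to a Lie group.
\end{itemize}

The next two lemmas are versions of classical facts about webs, going back to Mayrhofer, Reidemeister and Bol \cite{BB}. We give proofs because we need them without regularity assumptions.

\begin{lemma}\label{L:rigid}
Let $\phi,\psi$ be maps from a topological space to $\PP^2$, continuous at $p$. Suppose that the image under $\phi$ of each neighborhood of $p$ is dense in a neighborhood of $\phi(p)$. Let $t_1,\ldots,t_4$ and $\tau_1,\ldots,\tau_4$ be webs of pencils of lines at $\phi(p)$ and $\psi(p)$. Suppose that for $y,z$ near $p$ and each $i$,
\[
t_i(\phi(y))<t_i(\phi(z))\ \Longrightarrow\ \tau_i(\psi(y))\leq\tau_i(\psi(z)).
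\]
Then near $p$ either $\psi$ is constant or $\psi=g\phi$ for a projective transformation $g$.
\end{lemma}

\begin{proof}
Reparameterize so that $t_1+t_2+t_3=0$ and $\tau_1+\tau_2+\tau_3=0$. Restrict to a neighborhood of $p$ whose image under $\phi$ is a dense subset of a small disk. There are monotone functions $h_i$ such that $\tau_i(\psi(y))$ lies between the one-sided limits of $h_i$ at $t_i(\phi(y))$. By density,
\[
h_1(t_1)+h_2(t_2)+h_3(t_3)=0
\]
at each point of the disk at which all three terms are continuous. Every line $t_1=a$ meeting the disk has a point at which the last two terms are continuous. Approaching it from both sides shows that $h_1$ has no jump at $a$. Likewise $h_2$ and $h_3$ are continuous, so the three functions are affine with a common slope.

Hence $\psi=g\phi$, where $g$ is constant or an analytic diffeomorphism. In the second case $g$ carries all four pencils to pencils, since $\tau_4\circ g$ is by continuity a monotone function of $t_4$. In affine coordinates, the preimages of lines under $g$ are the solutions of an equation $v''=Q(u,v,v')$, with $Q$ a polynomial of degree at most three in $v'$. At each point $Q$ vanishes for four slopes. So $Q=0$, and $g$ preserves lines and is projective.
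\end{proof}

\begin{lemma}\label{L:bol}
A hexagonal web with at least six members is carried to a web of pencils of lines by a local homeomorphism.
\end{lemma}

\begin{proof}
Take coordinates in which three members are $u,v,u+v$. A fourth member can be written $\alpha(u)+\beta(v)$. Here and below, functions of one variable are local homeomorphisms fixing $0$. We claim that $\alpha$ and $\beta$ are analytic with nonzero derivative.

This is clear if both are linear near $0$, so by symmetry suppose that $\beta$ is not. Since the web is hexagonal,
\[
\theta(\alpha(u)+\beta(v))=\gamma(u)+\delta(u+v)
\]
for some $\theta,\gamma,\delta$, and putting $u=0$ gives $\theta\circ\beta=\delta$. Consider the local flows
\[
R_a(v)=v+a,\qquad S_b(v)=\beta^{-1}(\beta(v)+b),\qquad T_r(v)=\delta^{-1}(\delta(v)+r).
\]
The equation says that $T_{\gamma(u)}=S_{\alpha(u)}R_{-u}$. Thus $T_r=S_{b(r)}R_{a(r)}$ for local homeomorphisms $a(r)$ and $b(r)$. From $T_rT_{r'}=T_{r+r'}$ we obtain
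\[
R_{a(r)}S_{b(r')}=S_{b(r+r')-b(r)}\,R_{a(r+r')-a(r')}.
\]
So on a fixed interval around $0$, products and inverses of maps $S_bR_a$ with small $a,b$ are of the same form, with continuously varying parameters.

Distinct small pairs $(a,b)$ give distinct maps on any fixed interval around $0$. Otherwise $\beta(v+a)-\beta(v)$ would be independent of $v$, on a fixed smaller interval, for arbitrarily small $a\neq0$, and $\beta$ would be linear there. Composition therefore makes a neighborhood of $0$ in the $(a,b)$-plane a local group, which is a local Lie group by (W3).

The two axes, the curve $b=\alpha(-a)$ of the maps $T_r$, and the stabilizer $b=-\beta(a)$ of $0$ are closed one-dimensional local subgroups. They are therefore one-parameter subgroups. Distinct one-parameter subgroups have distinct tangents. Hence $(a,b)$ are analytic coordinates, and the last two curves are analytic and transversal to both axes. This proves the claim.

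Thus exchanging one member of a triple changes its additive coordinates by an analytic diffeomorphism. Any two triples are joined by a chain of exchanges. So the whole web is analytic in these coordinates, and (W2) applies.
\end{proof}

\subsection{}

Until the end of the proof of Theorem \ref{T:main}, $\CC$ is measurable, generically maximum of dimension $n\geq3$, and $3$-transversal. By Lemma \ref{L:cube}, and because no $n+1$ points are shattered, the following hold within any generic finite set.
\begin{itemize}
\item[(V1)] The functions $c_{Gpq}$, with $G$ fixed, do not shatter three points.
\item[(V2)] Let $c=c_{Fp}$ and $c'=c_{Fs}$, extended by arbitrary signs at $p$ and at $s$ respectively. If $c(q)\neq c'(q)$ and $c(y)=c'(y)$, then $c_{Fq}(y)=c(y)$.
\end{itemize}
Indeed, if (V2) failed, then $c$ and $c'$ would supply all patterns on $Fqy$ with one sign at $y$, and $c_{Fq}$ would supply the rest.

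\begin{lemma}\label{L:web}
For generic $G,p,q,s,x$, each of $t_{Gp},t_{Gq},t_{Gs}$ is, near $x$, a continuous function of the other two.
\end{lemma}

\begin{proof}
Write $t_p,t_q,t_s$ for these functions, and work in an open set on which any two of them form an open map. There are no three points which they place in the three cyclic shifts of one strict order. For such points could be taken generic, and by varying the thresholds in the three pencils we would shatter them, contrary to (V1).

Call a nonempty open set $V$ \textit{monotone} if some triple of strict signs is not taken by
\[
\big(t_p(z)-t_p(y),\ t_q(z)-t_q(y),\ t_s(z)-t_s(y)\big),\qquad y,z\in V.
\]
We show that every nonempty open $V$ has a monotone subset. Suppose that $V$ has none, and that $y,z\in V$ satisfy
\[
t_p(y)=t_p(z),\qquad t_q(y)<t_q(z),\qquad t_s(y)>t_s(z).
\]
Choose a pair $y',y''$ very close to $y$ with signs $(+,-,-)$. Since $t_p$ is open, there is $z'$ close to $z$ with $t_p(y')<t_p(z')<t_p(y'')$. The three orders are then
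\[
y'<z'<y'',\qquad y''<y'<z',\qquad z'<y''<y',
\]
which is impossible. So on a level set of $t_p$ in $V$, increasing $t_q$ cannot decrease $t_s$. The same holds with $p$ and $q$ interchanged. Shrink $V$ so that its image under $(t_p,t_q)$ is a rectangle. Changing one coordinate at a time, we see that $(+,+,-)$ does not occur in $V$, a contradiction.

Hence a generic $x$ has a monotone neighborhood. There, after changes of sign, increasing both $t_p$ and $t_q$ cannot decrease $t_s$. As $(t_p,t_q)$ is open and $t_s$ is continuous, it follows that $t_s$ is constant on the fibers of $(t_p,t_q)$, and that the induced function is continuous. The other two assertions follow by symmetry.
\end{proof}

For generic $G,x,p_1,\ldots,p_m$, the functions $t_{Gp_i}$ therefore factor near $x$ through the open map $(t_{Gp_1},t_{Gp_2})$, and they define a web in its image. The next lemma uses the third dimension as in the spatial proof of Desargues' theorem.

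\begin{lemma}\label{L:hex}
For generic $K,a,b,s,w,x$, the webs
\[
t_{Kab},\ t_{Kas},\ t_{Kaw}\qquad\text{and}\qquad t_{Kab},\ t_{Kbs},\ t_{Kbw}
\]
at $x$ are hexagonal. Their additive parameters for $t_{Kab}$ agree up to an affine change.
\end{lemma}

\begin{proof}
By transversality, $(u,v,r)=(t_{Kas},t_{Kab},t_{Kbs})$ is an open map near $x$. By Lemma \ref{L:web},
\[
t_{Kaw}=P(u,v),\qquad t_{Kbw}=Q(v,r),\qquad t_{Ksw}=R(u,r),
\]
and each of these three is a function of the other two. As in (W1), define $\bar u\sim\bar v$, $\bar v\sim\bar r$ and $\bar u\sim\bar r$ by means of $P$, $Q$ and $R$. Near the base point, any two of these relations imply the third.

Suppose $\bar u\sim\bar v$ and $\bar u\sim\bar v'$, and choose $\bar r$ with $\bar v\sim\bar r$. Then $\bar u\sim\bar r$, and hence $\bar v'\sim\bar r$. If also $\bar u'\sim\bar v$, then $\bar u'\sim\bar r$, and hence $\bar u'\sim\bar v'$. By (W1) the first web is hexagonal, and by symmetry so is the second.

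Let $\beta(v)$ and $\beta'(v)$ be the two additive parameters. If $\beta$ has equal increments on $\bar v$ and $\bar v'$, then both pairs are related to a common $\bar u$. As just shown, they are then related to a common $\bar r$, so $\beta'$ has equal increments on them. Thus $\beta'\circ\beta^{-1}$ preserves midpoints and is affine.
\end{proof}

We write $[v]$ for the projective point of a nonzero vector $v$.

\begin{lemma}\label{L:centers}
For generic $G$ and $x$ there is a continuous open map $\phi_{G,x}$ from a neighborhood of $x$ to the plane $\{1\}\times\R^2$ with the following properties.
\begin{enumerate}
\item For generic $p$ there is a unique unit vector $\eps_{G,x}(p)\in\R^3$ such that, for $y,z$ near $x$,
\begin{equation}\label{E:plane}
c_{Gpy}(z)\approx\det\big(\eps_{G,x}(p),\phi_{G,x}(y),\phi_{G,x}(z)\big).
\end{equation}
\item For generic $p$ there is a projective transformation $g$ such that $[\eps_{G,x}]=g[\phi_{G,p}]$ at generic points near $p$.
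\end{enumerate}
The germ of $[\phi_{G,x}]$ is unique up to a projective transformation.
\end{lemma}

\begin{proof}
Fix generic $p_1,\ldots,p_5$. For generic $p$, Lemmas \ref{L:hex} and \ref{L:bol} give a chart in which $t_{Gp_1},\ldots,t_{Gp_5},t_{Gp}$ are pencils of lines. By Lemma \ref{L:rigid} the first four already determine the chart up to a projective transformation. So one chart serves for all generic $p$, and we let $\eps_{G,x}(p)$ be the center of the pencil, suitably oriented. This proves the first property and the uniqueness. For the second, write $\phi=\phi_{G,x}$ and $\eps=\eps_{G,x}$.

We first make the neighborhood in \eqref{E:plane} uniform. Let $U_j$ run through a neighborhood basis at $x$, and let $S_j$ be the set of $p$ for which \eqref{E:plane} holds on $U_j$ with some unit vector. By (P), a generic $p$ lies in some $S_j$ and in an open set $V\subseteq\overline{S_j}$. Let $S$ be the set of $p'\in V$ for which $c_{Gp'y}(z)$ is defined on a dense set of pairs. It is comeager in $V$ and contains $p$. If $p_m\in S_j$ tends to $p'\in S$, then by local constancy every limit point of $\eps(p_m)$ satisfies \eqref{E:plane} for $p'$ on $U_j$. At most one unit vector can do so. Hence $S\subseteq S_j$, and $\eps$ is continuous on $S$.

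Choose generic $x_1,\ldots,x_4\in U_j$. The level functions $t_i=t_{Gx_i}$ at $p$ form a web of pencils of lines in the chart $\phi_{G,p}$. The pencils of lines centered at the points $\phi(x_i)$ form a web $\tau_1,\ldots,\tau_4$ at $[\eps(p)]$. For generic $q$ near $p$, the function $c_{Gx_iq}$ is given on $U_j$ by a half-plane bounded by the line through $\phi(x_i)$ and $[\eps(q)]$, and this half-plane depends continuously on $q\in S$.

If $q,q',q''$ are generic points near $p$ with $t_i(q)<t_i(q')<t_i(q'')$, then $c_{Gx_iq}$ and $c_{Gx_iq''}$ differ at $q'$. By (V2), the half-plane of $q'$ agrees with those of $q$ and $q''$ wherever they agree near $\phi(x_i)$. So $\tau_i[\eps(q')]$ lies weakly between $\tau_i[\eps(q)]$ and $\tau_i[\eps(q'')]$. By continuity this holds for all such triples in $S$ near $p$. After a choice of orientation for each $\tau_i$, Lemma \ref{L:rigid} applies to $[\phi_{G,p}]$ and $[\eps]$ on $S$. The map $[\eps]$ is not constant near $p$, since two generic points give transversal pencils at $x$. This proves the second property.
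\end{proof}

\subsection{}

We now assemble the planes into one space.

\begin{lemma}\label{L:glue}
There is a continuous map $\phi$ from a dense open subset of $X$ to $\R^{n+1}$ which sends $n+1$ generic points to independent vectors and has the following property. For generic $F$ and $x$, the projection of $[\phi]$ from the span of $\phi(F)$ to $\PP^1$ is, in a suitable coordinate, a level function for $F$ at $x$. In particular, for $y,z$ near $x$,
\begin{equation}\label{E:det}
c_{Fy}(z)\approx\pm\det\big(\phi(F),\phi(y),\phi(z)\big),
\end{equation}
with a sign depending only on $F$ and $x$.
\end{lemma}

\begin{proof}
Fix a generic $x_0$. By Lemma \ref{L:centers}, for generic $G$ the map $[\eps_{G,x_0}]$ agrees generically with a continuous open map $\eps_G$ from a dense open subset of $X$ to $\PP^2$. In particular, three generic points have noncollinear images.

Let $F=Kab$ be generic. We first show that the projection of $\eps_{Ka}$ from $\eps_{Ka}(b)$ is projectively equivalent to the projection of $\eps_{Kb}$ from $\eps_{Kb}(a)$. Let $\tau$ and $\tau'$ be projective coordinates on the pencils of lines with these two centers, and let $\tau_s,\tau'_s$ be their values at $\eps_{Ka}(s),\eps_{Kb}(s)$. In the charts at $x_0$, both $\tau$ and $\tau'$ are reparameterizations of $t_F$. By Lemma \ref{L:hex}, their expressions \eqref{E:log} for generic $s,w$ are affinely related. So $\tau'$ is an analytic function of $\tau$, and
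\[
\frac{d\tau}{(\tau-\tau_s)(\tau-\tau_w)}=\mathrm{const}\cdot\frac{d\tau'}{(\tau'-\tau'_s)(\tau'-\tau'_w)}.
\]
Dividing by the same identity for $s$ and another generic point $z$ gives
\[
\frac{\tau-\tau_z}{\tau-\tau_w}=\mathrm{const}\cdot\frac{\tau'-\tau'_z}{\tau'-\tau'_w}.
\]
So the germ $\tau\mapsto\tau'$ is a M\"obius transformation, and it sends $\tau_z$ to $\tau'_z$ for generic $z$. We therefore have a map $\rho_F$ to $\PP^1$, continuous on a dense open set and defined up to a M\"obius transformation, which is the projection of $\eps_G$ from $\eps_G(b)$ whenever $F=Gb$.

Next we show that $\rho_F$ gives a level function at a generic point $x$. By the second part of Lemma \ref{L:centers}, near $x$ the map $\eps_{Ka}$ is a function of $(t_F,t_{Kas})$, and $\eps_{Kb}$ is a function of $(t_F,t_{Kbs})$. So $\rho_F$ is a function of either pair. Since $(t_F,t_{Kas},t_{Kbs})$ is open, $\rho_F$ is a function of $t_F$ alone. Both define pencils of lines in the chart $\phi_{Ka,x}$, so they define the same pencil.

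Now let $E=\{e_0,\ldots,e_n\}$ be generic. Let $\rho_{ij}$ be $\rho_{E\setminus\{e_i,e_j\}}$, normalized to take the value $\infty$ at $e_i$ and $0$ at $e_j$. It is determined up to a constant factor. For $G=E\setminus\{e_i,e_j,e_l\}$, the functions $\rho_{ij},\rho_{jl},\rho_{il}$ are ratios of homogeneous coordinates of $\eps_G$, so $\rho_{ij}\rho_{jl}/\rho_{il}$ is constant. Put
\[
\Phi_E=[1:\rho_{10}:\cdots:\rho_{n0}]
\]
at generic points, and let $\Phi_E(e_i)$ be the $i$th coordinate point. Up to scaling of the coordinates, this construction treats all indices alike. For each $F\subset E$, the projection of $\Phi_E$ from $\Phi_E(F)$ is $\rho_F$.

If $e_0$ is replaced by a generic $e_0'$, then $\rho_{i0}$ is replaced by a multiple of $\rho_{i0}-\rho_{i0}(e_0')$. So $\Phi_E$ changes by a projective transformation, and this includes its values on $E\cup\{e_0'\}$. After $n+1$ exchanges, $\Phi_E$ and $\Phi_{E'}$ are projectively equivalent for generic $E'$, including their values on $E'$. Hence $\Phi_E$ sends a generic $E'$ to independent points, and its projection from $\Phi_E(F)$ is $\rho_F$ for generic $F$. Take $\phi=(1,\rho_{10},\ldots,\rho_{n0})$.
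\end{proof}

We keep the notation $\rho_F$ and $\eps_G$ for the projections of $[\phi]$ from $\phi(F)$ and from $\phi(G)$. Formula \eqref{E:det} describes $c_B$ only near the points of $B$. The next lemma describes it on the whole space.

\begin{lemma}\label{L:signs}
After multiplying $\phi$ by a sign which is locally constant on a dense open set, the following holds. For generic $B$ there is a unit vector $w_B$ orthogonal to $\phi(B)$ such that $c_B(q)=\sgn\langle w_B,\phi(q)\rangle$ for generic $q$.
\end{lemma}

\begin{proof}
By \eqref{E:det}, for generic $B$ and $x\in B$ there is a unit normal $w_B^x$ to $\phi(B)$ with $c_B(z)\approx\langle w_B^x,\phi(z)\rangle$ near $x$. Put
\[
\eta(B,x,q)=c_B(q)\,\sgn\langle w_B^x,\phi(q)\rangle.
\]
We claim that $\eta(Fp,x,q)=\eta(Fs,x,q)$ for generic $F=Gx$ and $p,s,q$. In other words, we claim that $\lambda=\mu$, where
\[
\lambda=\sgn\big(\langle w^x_{Fp},\phi(q)\rangle\langle w^x_{Fs},\phi(q)\rangle\big),\qquad\mu=c_{Fp}(q)\,c_{Fs}(q).
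\]

Apply (P) to the choices of a basic neighborhood of $x$ and of a sign in \eqref{E:det} for the pencil through $Gq$. We obtain neighborhoods $U$ of $x$ and $V$ of $q$ such that
\[
c_{Fq'}(y)\approx\pm\det\big(\phi(F),\phi(q'),\phi(y)\big)\qquad(q'\in V,\ y\in U),
\]
with a fixed sign. Shrink them so that $w^x_{Fp}$ and $w^x_{Fs}$ describe $c_{Fp}$ and $c_{Fs}$ on $U$, so that these two functions are constant on $V$, and so that $\rho_F$ gives a level function on $V$.

Since $\eps_G$ is open near $x$, and $\rho_F$ is its projection from $\eps_G(x)$, the map $\rho_F$ takes every value on $U$. Choose generic $q',q''\in V$ close to $q$, and then a generic $y\in U$ with $\rho_F(y)$ in the short open arc between $\rho_F(q')$ and $\rho_F(q'')$. The product defining $\lambda$ has a sign which depends only on $\rho_F(q)$, and $\rho_F(y)$ is close to this value. Therefore
\[
c_{Fq'}(y)\neq c_{Fq''}(y),\qquad c_{Fp}(y)\,c_{Fs}(y)=\lambda.
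\]

Suppose $\lambda=+$ and $\mu=-$. Then $c_{Fp}$ and $c_{Fs}$ differ at $q'$ and at $q''$, and they agree at $y$. By (V2), $c_{Fq'}(y)=c_{Fp}(y)=c_{Fq''}(y)$, a contradiction.

Suppose $\lambda=-$ and $\mu=+$. Then $c_{Fp}$ and $c_{Fs}$ differ at $y$ and agree on $V$, so (V2) gives $c_{Fy}(q')=c_{Fy}(q'')$. But $c_{Fq'}$ and $c_{Fq''}$ also differ at $y$, and we may extend them so that they agree at $q'$ and at $q''$. By (V2) and the existence of a level function on $V$,
\[
c_{Fy}(q')=c_{Fq''}(q')=-c_{Fq'}(q'')=-c_{Fy}(q'').
\]
This contradiction proves the claim.

Exchanging the points of $B\setminus\{x\}$ one at a time, we see that $\eta$ is generically a function $\eta(x,q)$. For $x,x'\in B$ we have $w_B^x=\pm w_B^{x'}$, so $\eta(x,q)\eta(x',q)$ does not depend on $q$. Fixing a generic $x'$ gives $\eta(x,q)=\alpha(x)\beta(q)$, where $\beta=\eta(x',\cdot)$. The sign $\beta$ is Baire measurable, so it may be taken locally constant on a dense open set. Replace $\phi$ by $\beta\phi$, and put $w_B=\alpha(x)w_B^x$.
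\end{proof}

\begin{lemma}\label{L:half}
There is a linear functional $g$ on $\R^{n+1}$ with $g(w_B)>0$ for generic $B$.
\end{lemma}

\begin{proof}
Write $W_G=\phi(G)^\perp$ and $W_F=\phi(F)^\perp$. For generic $G$ and $F$ these have dimensions $3$ and $2$.

Fix a generic $G=Ka$. The projection of $[\phi]$ from $\phi(K)$ to $\PP^3$ is open near $a$. Indeed, for generic $p,q,s$ it has affine coordinates $\rho_{Kpq},\rho_{Kps},\rho_{Kqs}$, to which transversality applies. Projecting once more, from the image of $a$, shows that $\eps_G$ maps every dense subset of its domain to a dense subset of $\PP^2$.

After a change on a meager set, $(p,q)\mapsto w_{Gpq}$ is continuous on a dense open set of pairs. We may assume there that $\eps_G$ is open near $p$ and $q$ and that $\eps_G(p)\neq\eps_G(q)$. The positive multiples of these vectors form an open cone $\Omega\subset W_G$, and $\Omega\cup-\Omega$ is dense in $W_G$.

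No three vectors of $\Omega$ have sum zero. Otherwise, after a perturbation, they would be $(1,0,0)$, $(0,1,0)$, $(-1,-1,0)$ in suitable coordinates, and $\Omega$ would meet all eight open orthants. The three coordinate functionals can be approximated by multiples of $\langle\cdot,\phi(y_i)\rangle$ with $y_1,y_2,y_3$ generic. By Lemma \ref{L:signs} the functions $c_{Gpq}$ would then shatter these points, contrary to (V1).

Thus the open set $\Omega+\Omega$ misses $-\Omega$, and so it lies in $\overline\Omega$. Hence $\overline\Omega$ is a convex cone. It is proper, because it misses $-\Omega$, and together with its negative it covers $W_G$. It is therefore a half-space, and some linear functional $g_G$ on $W_G$ is positive on $\Omega$. For generic $F\supset G$, the vectors $\pm w_{Fp}$ are dense in the unit circle of $W_F$. So the restriction $g_F$ of $g_G$ to $W_F$ is independent of $G$, up to a positive factor.

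For generic $E=\{e_0,\ldots,e_n\}$, the vectors $w_i=w_{E\setminus\{e_i\}}$ form a basis. With $F=E\setminus\{e_i,e_j\}$, put $r_{ij}=g_F(w_i)/g_F(w_j)>0$. The functionals $g_G$ show that $r_{ij}r_{jl}=r_{il}$. So there is a functional $g_E$ which restricts to a positive multiple of $g_F$ for every $F\subset E$. The planes $W_F$ with $F\subset E\setminus\{e_0\}$ all contain $w_0$, and they span $\R^{n+1}$. They therefore determine $g_E$ up to a positive factor, and so $g_E$ is unaffected by exchanging $e_0$, or likewise any other point. After $n+1$ exchanges we see that a single functional $g$ serves for generic $E$.
\end{proof}

\begin{theorem}\label{T:main}
Let $X$ be a locally compact Polish space without isolated points, and let $n\geq3$. Suppose that $\CC$ is a measurable set system on $X$ which is generically maximum of dimension $n$ and $3$-transversal. Then there are a dense open set $X'\subseteq X$ and an admissible map $\phi=(f_0,\ldots,f_n):X'\to\R^{n+1}$ such that, for every $N$ and generic $Y\subset X$ of size $N$,
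\[
\CC|_Y=\DD(\phi)|_Y.
\]
\end{theorem}

\begin{proof}
Take $\phi$ and $w_B$ from Lemma \ref{L:signs}. Every nonempty open set contains $n+1$ points with independent images, so $\phi$ is admissible. Apply a linear change of coordinates to the vectors $w_B$, and the dual change to $\phi$, so that the functional $g$ of Lemma \ref{L:half} becomes the first coordinate. Then for generic $B$, $w_B$ is a positive multiple of some $(1,-a_1,\ldots,-a_n)$.

Let $Y$ be generic. We may assume $|Y|>n$, since otherwise both systems shatter $Y$. Any $n+1$ of the vectors $\phi(y)$ are independent. For $B\subset Y$, the only normal direction to $\phi(B)$ has nonzero first coordinate, so $f_1,\ldots,f_n$ are independent on $B$. By Lemma \ref{L:floyd}, $\DD(\phi)$ is maximum of dimension $n$ on $Y$. Its function $c_B$ is $\sgn\langle w_B,\phi\rangle$, which is that of $\CC$. These functions determine a maximum class, so the two restrictions are equal.
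\end{proof}

The passage to a dense open set cannot be avoided, since the hypotheses are unaffected by changing $\CC$ on a closed nowhere dense set. The theorem shows that generic finite restrictions of $\CC$ have sign rank at most $n+1$, in contrast with the examples of \cite{AMY}. It also describes the individual members of $\CC$.

\begin{corollary}
In Theorem \ref{T:main}, every $C\in\CC$ with the Baire property differs by a meager set from $pos(f)$, for some nonzero linear combination $f$ of $f_0,\ldots,f_n$.
\end{corollary}

\begin{proof}
Let $O$ be open with $C\triangle O$ meager. Choose a dense sequence in $X'$ which avoids $C\triangle O$ and has generic initial segments. On each initial segment $C$ agrees with $pos(\langle w,\phi\rangle)$ for some unit vector $w$. A limit point of these vectors gives a function $f$ on $X'$ with $f\geq0$ on $O$ and $f\leq0$ outside $\overline O$. Its zero set is nowhere dense by admissibility.
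\end{proof}

In the analytic case we recover the kind of class from which \cite{J13} starts.

\begin{corollary}
In Theorem \ref{T:main}, suppose that $X$ is an analytic manifold and that the three level functions in the definition of transversality can be taken analytic with independent differentials. Then $f_0,\ldots,f_n$ can be taken analytic on $X'$.
\end{corollary}

\begin{proof}
The webs of Lemma \ref{L:web} are now analytic. By (W1), (W2) and the uniqueness in Lemma \ref{L:centers}, the charts $\phi_{G,x}$ are analytic. By the second part of that lemma the maps $\eps_G$ are analytic on dense open sets, and hence so are the $\rho_F$ and $\phi$.
\end{proof}

We close by showing that $2$-transversality does not suffice, for any $n\geq2$. The construction imitates Moulton's non-Desarguesian plane.
\medskip

\noindent{\bf Example:} Let $\CC$ consist of the sets $\{(x,y)\in\R^2:y>h(x)\}$, where
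\[
h(x)=q(x)+ax^{n-1}\quad(a\leq0)\qquad\text{or}\qquad h(x)=q(x)+ae^x\quad(a\geq0),
\]
and $q$ is a polynomial of degree at most $n-2$. The difference of two distinct such functions is either a polynomial of degree at most $n-2$ or has nowhere vanishing $(n-1)$st derivative. So it has at most $n-1$ zeros, counted with multiplicity. Any $n$ points with distinct abscissae lie on a unique graph, which depends continuously on them, because their divided difference of order $n-1$ determines $a$.

No $n+1$ points of a generic finite set are shattered, since the two alternating labelings would give a difference with $n$ zeros. By perturbing the interpolant, any $n$ of the points can be labeled freely while the other labels stay fixed. A set system has at least as many members as there are subsets with this last property \cite{BR}, so $\CC$ is generically maximum of dimension $n$. The parameter $\pm a$ is a level function for each pencil, and it is a smooth submersion at generic points. By the bound on zeros, the level curves of two pencils with $n-2$ common base points cross with distinct slopes at a generic point. So $\CC$ is $2$-transversal.

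Fix a generic $G$. Let $q_0$ be its interpolating polynomial, of degree less than $n-2$, and let $P$ be the monic polynomial whose roots are its abscissae. In the coordinates $x$ and $v=(y-q_0(x))/P(x)$, the graphs through $G$ are
\[
v=b+ax\quad(a\leq0)\qquad\text{and}\qquad v=b+aH(x)\quad(a\geq0).
\]
Here $H(x)$ is the divided difference of the exponential function at $x$ and the abscissae of $G$, so $H'>0$ and $H''>0$. Near a generic point there are four generic pencils $Gp$ consisting of curves of the first kind, and four consisting of curves of the second kind. Suppose that $\CC$ agreed generically with $\DD(\phi)$ for an admissible $\phi$. By Lemma \ref{L:rigid}, the projection of $[\phi]$ from $\phi(G)$ would locally be a projective image both of $(x,v)$ and of $(H(x),v)$. But $(x,v)\mapsto(H(x),v)$ is not projective on any open set. So the conclusion of Theorem \ref{T:main} fails for $\CC$. \qed

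\end{document}
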